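# The worst-case strength of sequence independent lifting for $0-1$ knapsack problems with disjoint cardinality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a $0-1$ knapsack set with nonnegative weights and disjoint cardinality constraints, and a minimal cover of size $c$ that satisfies the cardinality constraints. We ask how large the left-hand side of a lifted cover inequality $\alpha x\le c-1$ can be at a point that satisfies the linear relaxation and one sequence independent lifting of the same cover. For the non-dominated and maximal functions of Zeng and Richard, the worst case is $2c-2$, the same as when no cut is added. This remains true for every way of extending a non-dominated one-dimensional function. We construct a closed-form function that guarantees $3c/2+1$. We then prove that no function, and no fixed number of valid inequalities, guarantees less than $3c/2-1$. The best possible ratio therefore tends to exactly $3/2$ as $c$ grows. Both lower bounds need only one cardinality constraint.

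## 1 Introduction

In 2000, Gu et al. [5] used the superadditive theory of Wolsey [11] to lift knapsack cover inequalities [1] in closed form. They judged the quality of a lifting function by two criteria, non-dominance and maximality. Zeng and Richard [13] later obtained multidimensional functions that meet both criteria for

$$S_r^+=\Big\{x\in\{0,1\}^n:\ \sum_{j\in N}a_jx_j\le b,\ \ \sum_{j\in N_i}x_j\le K_i,\ i=1,\dots,r\Big\}.$$

Here $N=\{1,\dots,n\}$, the sets $N_i\subseteq N$ are disjoint, the $K_i$ are positive integers, and $0\le a_j\le b$. Their functions extend the one-dimensional function of [5]. They proposed such extensions as a general method and pursued it in [14].

The two criteria do not measure how much is lost by keeping one lifting of a cover and discarding the others. In this paper, we measure this loss by a worst-case comparison in the manner of Goemans [3]. Let $C$ be a minimal cover of size $c$ that satisfies the cardinality constraints. We add one lifting of $C$ to the linear relaxation, and maximize the left-hand side of any other lifting. The value $c-1$ would mean that nothing is lost, and the linear relaxation alone guarantees $2c-2$. We obtain the following worst-case values for every $c\ge2$.

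| Inequalities added | Worst-case value |
|---|---|
| The cut of [13], or of any extension of a non-dominated one-dimensional function | exactly $2c-2$ (Theorem 5) |
| The cut of a new closed-form function $g^*$ | at most $3c/2+1$ (Theorem 8) |
| Any fixed number of valid inequalities, chosen with knowledge of the instance | at least $3c/2-1$ (Theorem 14) |

Thus the functions of [13] can be improved from ratio $2$ to asymptotic ratio $3/2$, and no further. The improvement requires giving up strength on the variables that lie outside the cardinality constraints.

Lifted covers for generalized upper bounds (GUBs), where all $K_i=1$, were studied by Wolsey [12], Nemhauser and Vance [8], and Sherali and Lee [10]. For $r=0$, Letchford and Souli [6] and Prasad et al. [9] gave alternatives to the function of [5]. Prasad et al. also showed that this function can give coefficients near $0$ where $1/2$ is valid. That comparison concerns coefficients, and does not take into account what the linear relaxation already implies. Faenza and Sanità [2] proved that sufficiently accurate relaxations of knapsack polytopes in the original space can require superpolynomially many inequalities. Their benchmark is the integer hull, whereas ours is the family of liftings of one cover. We are not aware of an earlier guarantee with ratio below $2$ for a lifting function for $S_r^+$.

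In Section 2, we collect basic facts and define the measure of strength. In Section 3, we analyze the functions that are built from one-dimensional ones. In Section 4, we construct $g^*$ and prove its guarantee. In Section 5, we prove the matching lower bound.

## 2 Lifting for $S_r^+$

In this section, we fix notation. Section 2.1 contains three elementary results, and Section 2.2 defines valid functions and their strength.

### 2.1 Basic Results

Let $P$ be the linear relaxation of $S_r^+$, and let $N_0=N\setminus\bigcup_{i\ge1}N_i$. The *class* $i(j)$ of item $j$ is defined by $j\in N_{i(j)}$. For a vector $u$ and a set $X$, we write $u(X)=\sum_{j\in X}u_j$. We write $u^+$ for the positive part of $u$ and $\mathbf 1_X$ for the incidence vector of $X$. A set is *admissible* if it satisfies the cardinality constraints. It is *feasible* if it also satisfies the knapsack constraint.

By a *cover* we mean an admissible minimal cover. The generalized covers of [13] for $S_r^+$ are these covers and the minimal covers $C\subseteq N_i$ with $|C|=K_i+1$. We call the latter *degenerate*, since their cover inequality follows from a cardinality constraint. They are treated at the end of Section 5.

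Let $C=\{1,\dots,c\}$ be a cover with $a_1\ge\dots\ge a_c$, and let $\lambda=a(C)-b$. Then $c\ge2$ and $0<\lambda\le a_c$. Put $C_i=C\cap N_i$. A class $i\ge1$ is *tight* if $|C_i|=K_i$, and then $p_i$ denotes the first element of $C_i$. All other classes, including class $0$, are *loose*.

A *lifting* of $C$ is a vector $\alpha\in\mathbb R^n$, equal to $1$ on $C$, such that $\alpha x\le c-1$ is valid for $S_r^+$. This includes sequential and simultaneous liftings. Subsets of feasible sets are feasible, so $\alpha^+$ is a lifting whenever $\alpha$ is.

Let $A_k=a_1+\dots+a_k$ and $A_0=0$. For $k=1,\dots,c$, define

$$A_{i,k}=\max\{a(R): R\subseteq C,\ |R|=k,\ R\cap C_i\ne\emptyset\text{ if $i$ is tight}\}.\tag{1}$$

Then $A_{i,k}=A_{k-1}+a_{p_i}$ if $i$ is tight and $p_i>k$, and $A_{i,k}=A_k$ otherwise. Also $A_{i,k+1}\ge A_{i,k}+\lambda$. For $j\notin C$, let $f_j$ be the largest $k$ with $a_j>A_{i(j),k}-\lambda$, or $0$ if there is none. Since $A_{i,c}-\lambda=b$, we have $f_j\le c-1$.

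**Proposition 1.** *Every lifting satisfies $\alpha_j\le f_j$ for $j\notin C$.*

*Proof.* If $R$ attains $A_{i(j),f_j+1}$, then $(C\setminus R)\cup\{j\}$ is feasible. □

**Definition 1.** A *placement* of an admissible set $X$ is an injective map $\sigma$ from a subset of $X$ to $C$ such that

1. $\sigma(l)=l$ for all $l\in X\cap C$;
2. $\sigma(j)\in C_{i(j)}$ for every placed item $j$;
3. for $i\ge1$, at most $K_i-|C_i|$ items of $X\cap N_i$ are unplaced.

In particular, all items of $X$ in tight classes are placed. For $V\subseteq X$, we write $\sigma(V)$ for the set of images of the placed items of $V$.

**Proposition 2.** *Every admissible set $X$ has a placement $\sigma$. If $V\subseteq X$ and $\sigma(V)\subseteq R\subseteq C$, then $V$ and $C\setminus R$ are disjoint and their union is admissible.*

*Proof.* For $i\ge1$, place as many items of $(X\cap N_i)\setminus C$ as possible in $C_i\setminus X$. If some remain, their number is $|X\cap N_i|-|C_i|\le K_i-|C_i|$. For the second claim, note that $V\cap C\subseteq R$ and that each placed item of $V$ replaces its own element of $C$ in the same class. □

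**Proposition 3.** *Every vertex $x$ of $P$ satisfies $x\le\mathbf 1_X+\mathbf 1_{\{j\}}$ for some feasible set $X$ and some item $j$. Hence $\alpha x\le2c-2$ for every lifting $\alpha$ and every $x\in P$.*

*Proof.* The bounds and cardinality constraints define an integral polytope. Along any of its edges, either one coordinate varies or two vary with constant sum. A vertex of $P$ lies on such an edge, and one end $\mathbf 1_X$ of the edge satisfies the knapsack constraint. The other end contains at most one item outside $X$. Finally, $\alpha x\le\alpha^+(X)+\alpha_j^+\le2(c-1)$. □

### 2.2 Valid Functions and Their Strength

The *data* of $C$ consist of $b$, the bounds $K_i$, and the weights and classes of the elements of $C$.

**Definition 2.** A function $g:[0,b]\times\{0,\dots,r\}\to\mathbb R$ is *valid* for given data if, in every instance with these data, the vector defined by $\gamma_l=1$ for $l\in C$ and $\gamma_j=g(a_j,i(j))$ for $j\notin C$ is a lifting. We call $\gamma x\le c-1$ the *cut* of $g$.

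To relate this notion to superadditivity, let $e_1,\dots,e_r$ be the unit vectors and let $e_0=0$. For $z\in[0,b]$ and integer vectors $0\le v\le K$, the exact lifting function is

$$\Omega(z,v)=\min\{c-1-|Q|:Q\subseteq C,\ a(Q)\le b-z,\ |Q\cap C_i|\le K_i-v_i\text{ for }i\ge1\}.$$

A superadditive function $G\le\Omega$ gives the valid function $g(z,i)=G(z,e_i)$; see [11, 13]. It is *non-dominated* if no other such function is at least as large at all points $(z,e_i)$ and larger at one of them.

**Proposition 4.** *For every valid function $g$, there is a non-dominated superadditive function $G\le\Omega$ with $G(z,e_i)\ge g(z,i)$ for all $z$ and $i$.*

*Proof.* Valid functions are bounded above by $c-1$. The pointwise supremum of a chain of valid functions is valid, because each instance is finite. By Zorn's lemma, there is a valid $\hat g\ge g$ that no other valid function dominates.

Let $G(z,v)$ be the supremum of $\sum_k\hat g(z_k,i_k)$ over all finite families with $\sum_k z_k\le z$ and $\sum_k e_{i_k}\le v$. Joining two families shows that $G$ is superadditive, and the validity of $\hat g$ gives $G\le\Omega$. The valid function $G(z,e_i)$ is at least $\hat g$, so it equals $\hat g$. □

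**Definition 3.** For a valid function $g$ with cut $\gamma x\le c-1$, let

$$Z(g)=\sup\{\alpha x:\ \alpha\text{ is a lifting of }C,\ x\in P,\ \gamma x\le c-1\},$$

where the supremum also ranges over all instances with the given data.

We have $c-1\le Z(g)\le2c-2$. Increasing $g$ cannot increase $Z(g)$. By Proposition 4, every guarantee that we prove for a valid function therefore also holds for some non-dominated superadditive function.

## 3 Functions Built from One-Dimensional Functions

In this section, we show that the functions of [13] do not improve on Proposition 3 in the worst case. The proof uses only their values on class $0$.

**Definition 4.** A valid function $g$ is *conservative* if either $a_2>a_1-\lambda$, or $g(z,0)=\Omega(z,0)$ for all $z$.

When $a_2\le a_1-\lambda$, the superadditive function of Gu et al. [5] coincides with $\Omega(\cdot,0)$. It is then the only non-dominated one-dimensional approximation. Hence every valid extension of a non-dominated one-dimensional approximation is conservative. This includes the functions $\theta$ and $\omega$ of [13, Theorem 11 and Proposition 46]. It also includes every valid function that is superior to the function of [5] in the sense of [13, Definition 6].

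**Example 1.** Consider the constraints

$$400x_1+10\sum_{j=2}^5x_j+9\sum_{j=6}^9x_j+430x_{10}\le430,\qquad\sum_{j=2}^9x_j\le4,$$

and the cover $C=\{1,\dots,5\}$. The cut of [13] is $\sum_{j=1}^5x_j+4x_{10}\le4$. It is satisfied by the point of $P$ whose nonzero coordinates are $x_6=\dots=x_9=1$ and $x_{10}=0.9$. The function of Section 4 gives

$$\sum_{j=1}^5x_j+0.9\sum_{j=6}^9x_j+4x_{10}\le4,$$

whose left-hand side at this point is $7.2$. □

**Theorem 5.**

*(i) For every $c\ge2$ and $\epsilon>0$, there are data with $|C|=c$ and $r=1$ such that $Z(g)\ge2c-2-\epsilon$ for every conservative $g$.*

*(ii) For every $c\ge10$, there are an instance with $r=1$, a lifting $\alpha$ of a cover of size $c$, and a point $\bar x\in P$ with $\alpha\bar x\ge2c-O(\sqrt c)$, such that $\bar x$ satisfies the cuts of all conservative functions of all generalized covers.*

*Proof.* Let $q=c-1$. Fix $\eta\in(0,1)$ and integers $s\ge3$, $0\le h<q$ and $H\ge2qs/\eta$. Put $b=H+(q-1)s$ and $K_1=q$. Class $0$ consists of item $1$, of weight $H$, and an item $j_0$ of weight $b-hs$. Class $1$ consists of items $2,\dots,c$, of weight $s$, and a set $Y$ of $q$ items of weight $s-1$. Then $C=\{1,\dots,c\}$ is a cover with $\lambda=s$.

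Let $\alpha_1=1$, $\alpha_{j_0}=q-h$, and $\alpha_j=a_j/s$ for $j\in N_1$. Items $1$ and $j_0$ do not fit together, and they leave capacities $(q-1)s$ and $hs$ respectively. A feasible set containing neither has at most $q$ items. Hence $\alpha$ is a lifting of $C$. The point $\bar x=(1-\eta)\mathbf 1_{Y\cup\{j_0\}}$ lies in $P$, since $qs\le\eta b$, and

$$\alpha\bar x=(1-\eta)(2q-h-q/s).\tag{2}$$

Let $C'$ be any cover that consists of item $1$ and $q$ items of $N_1$, at least one of weight $s$. We claim that every conservative function $g$ for $C'$ satisfies

$$g(s-1,1)\le0.\tag{3}$$

The excess $e=a(C')-b$ lies in $[1,s]$, so $s\le H-e$. Consider an instance with the data of $C'$ that has a further item of weight $H-e+1$ in class $0$ and a further item of weight $s-1$ in class $1$. Substituting them for item $1$ and an element of weight $s$ turns $C'$ into a feasible set of weight $b$. Therefore $g(H-e+1,0)+g(s-1,1)\le1$. The first term equals $\Omega(H-e+1,0)\ge1$, which proves (3).

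For (i), take $h=0$. By (3) and $\gamma_{j_0}\le q$, the point $\bar x$ satisfies the cut of every conservative function for $C$. Now take $s$ large and $\eta$ small in (2).

For (ii), take $h=s=\lceil\sqrt c\,\rceil$ and $\eta=1/s$. Then $s+3\le q$, and (2) equals $2c-O(\sqrt c)$. There is no degenerate cover, because $a(N_1)\le b$. Let $C'$ be a cover. There are two cases.

(a) Suppose $j_0\in C'$. Then either $C'=\{1,j_0\}$, or $C'$ consists of $j_0$ and $s+1$ or $s+2$ items of $N_1$. Replacing $j_0$ by an item of $Y\setminus C'$ gives a feasible set, so every lifting of $C'$ is nonpositive on $Y\setminus C'$. Its value at $\bar x$ is thus at most $1$ if $C'=\{1,j_0\}$, and at most $(1-\eta)|C'|\le|C'|-1$ otherwise.

(b) Suppose $j_0\notin C'$. Then $C'$ consists of item $1$ and exactly $q$ items of $N_1$. If $k$ of these lie in $Y$, then $a(C')=b+s-k$, so $k<s<q$ and (3) applies. Item $j_0$ fits with any $s$ items of $C'\cap N_1$, so its coefficient is at most $q-s$. The left-hand side of the cut at $\bar x$ is therefore at most $k+q-s<q$. □

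Part (ii) covers all the cuts that [13] derives for this instance. It makes no claim about minimal covers that are not generalized covers.

## 4 A Function with Asymptotic Ratio $3/2$

In this section, we construct the function $g^*$. We prove its validity in Section 4.1 and bound $Z(g^*)$ in Section 4.2.

### 4.1 Building the Function

The function replaces each jump of the exact lifting function by a ramp. Ramps of width $\lambda$ appear in the lifting of flow covers [4] and of continuous covers [7]. We also reduce one cover weight before lifting. Reducing cover weights is an idea of Letchford and Souli [6], although the rule used here is different.

**Definition 5.** A tight class $d$ with $K_d\ge2$ is *dominant* if

$$\sum_{l\in C_d}(a_1-a_l)>\frac12\sum_{l\in C}(a_1-a_l).$$

At most one class is dominant. If there is none, put $w_l=a_l$ for $l\in C$ and $\lambda'=\lambda$. If $d$ is dominant, let $p=p_d$ and $p'$ be the first two elements of $C_d$, and put

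$$\delta=\min\{\lambda,a_p-a_{p'}\},\qquad w_p=a_p-\delta,\qquad w_l=a_l\ \ (l\ne p),\qquad\lambda'=\lambda-\delta.$$

In both cases, $w(C)=b+\lambda'$ and $a_l\ge w_l\ge\lambda\ge\lambda'\ge0$ for all $l\in C$. Define $W_{i,k}$ by (1) with $w$ in place of $a$, and set

$$g^*(z,i)=\sum_{k=1}^{c-1}\psi(z-W_{i,k}+\lambda'),\qquad
\psi(u)=\begin{cases}0&\text{if }u\le0,\\ u/\lambda'&\text{if }0<u<\lambda',\\ 1&\text{otherwise.}\end{cases}\tag{4}$$

In this section, $\gamma$ denotes the coefficient vector given by $g^*$.

**Proposition 6.** *Let $j\notin C$. Then $\gamma_j\ge\max\{0,f_j-1\}$. If $\gamma_j>0$, write $\gamma_j=k-\xi$ with $k$ integer and $0\le\xi<1$. Then*

$$a_j\ge W_{i(j),k}-\lambda'\xi,\tag{5}$$

*and this inequality is strict when $\lambda'=0$.*

*Proof.* Let $i=i(j)$. Since $W_{i,k+1}\ge W_{i,k}+\lambda$, all terms of (4) that precede a positive term equal $1$. The last positive term thus has index $k$ and value $1-\xi$, which gives (5) and its strict form. If $f_j\ge2$, then $a_j>A_{i,f_j}-\lambda\ge A_{i,f_j-1}\ge W_{i,f_j-1}$, so the first $f_j-1$ terms equal $1$. □

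After sorting the weights $w_l$, the last positive term can be found by binary search. The whole cut is therefore computed in $O(n\log c)$ arithmetic operations.

**Theorem 7.** *The function $g^*$ is valid.*

*Proof.* Let $X$ be feasible. We may assume that $\gamma_j>0$ on $X$. Write $\gamma_j=k_j-\xi_j$ as above, with $k_j=1$ and $\xi_j=0$ for $j\in C$. Let $\kappa=\sum_{j\in X}k_j$. If $\kappa\le c-1$, then $\gamma(X)\le c-1$. Assume therefore that $\kappa\ge c$.

Let $\sigma$ be a placement of $X$. There are sets $R_j\subseteq C$, for $j\in X$, whose union is $C$ and such that $|R_j|=k_j$ and $\sigma(j)\in R_j$ for placed $j$. Indeed, once the distinct elements $\sigma(j)$ are inserted, $\kappa-|\sigma(X)|$ positions remain for the other $c-|\sigma(X)|$ elements. Any further positions are filled arbitrarily.

By (5), $a_j\ge w(R_j)-\lambda'\xi_j$ for $j\in X\setminus C$. The same holds for $j\in X\cap C$, where $R_j=\{j\}$. Since every $w_l\ge\lambda'$, summing gives

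$$b\ge a(X)\ge w(C)+(\kappa-c)\lambda'-\lambda'\sum_{j\in X}\xi_j=b+\lambda'\big(\gamma(X)-c+1\big).$$

If $\lambda'>0$, it follows that $\gamma(X)\le c-1$. Suppose $\lambda'=0$. Since $\kappa\ge c$ and $C$ is infeasible, $X$ contains an item outside $C$. The second inequality is then strict, which gives the contradiction $b>b$. □

### 4.2 Strength of the Function

**Theorem 8.** *For the data of every cover of size $c$, we have $Z(g^*)\le3c/2+1$.*

We use the following notation throughout the proof:

$$\bar a=\frac{a_2+\dots+a_c}{c-1},\quad L=\max\{a_1-\lambda,\bar a\},\quad t_l=\frac{a_l-\lambda}{L},\quad m_l=1-t_l,\quad\tau=\frac{\bar a-\lambda}{L}.$$

The numbers $t_l$, $m_l$ and $\tau$ lie in $[0,1]$. Moreover, $\tau$ is the mean of $t_2,\dots,t_c$, and $t_1\ge\tau$. Because the weights are sorted,

$$A_k-\lambda\ge t_1L+(k-1)\bar a\quad\text{for }k=1,\dots,c,\qquad b=t_1L+(c-1)\bar a.\tag{6}$$

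We also use the inequality

$$y-t_l\le y\,m_l\quad\text{for }y\le1.\tag{7}$$

We distinguish two cases according to the value of $L$. Theorem 8 follows from Propositions 10 and 12.

#### 4.2.1 Case *i*: $a_1-\lambda\ge\bar a$

Fix a lifting $\alpha$. We call $j\notin C$ a *substitute* if its class is tight and $f_j=1$. Its *loss* is $\ell_j=\max\{0,\alpha_j-\gamma_j\}$. By Proposition 1 and Theorem 7, a substitute has $\alpha_j\le1$ and $0\le\gamma_j\le1$, so $\ell_j\le1$. The reduction of $a_p$ serves to make the next result hold inside the dominant class.

**Proposition 9.** *Let $j\ne j'$ be substitutes. Assume either that $i(j)$ is dominant, or that no class is dominant and $i(j)\ne i(j')$. Then $\ell_j+\ell_{j'}\le1$.*

*Proof.* Let $u=a_j-W_{i(j),1}+\lambda'$ and $u'=a_{j'}-W_{i(j'),1}+\lambda'$, so that $\gamma_j\ge\psi(u)$ and $\gamma_{j'}\ge\psi(u')$. Let $l=p_{i(j)}$. Under either assumption, $u=a_j-a_l+\lambda>0$. If $\lambda'=0$, then $\gamma_j=1$ and $\ell_j=0$, and we are done.

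Assume $\lambda'>0$. Let $l'=p_{i(j')}$ if the two classes differ, and let $l'=p'$ otherwise. In the latter case, $\lambda'>0$ implies $w_p=a_{p'}$. So in both cases $u'=a_{j'}-a_{l'}+\lambda'$.

The set $(C\setminus\{l,l'\})\cup\{j,j'\}$ is admissible and has weight $b+u+u'-\lambda'$. If $u+u'\le\lambda'$, it is feasible, and so $\alpha_j+\alpha_{j'}\le1$. If $u+u'>\lambda'$, then $\gamma_j+\gamma_{j'}\ge1$. Either way, $(\alpha_j-\gamma_j)+(\alpha_{j'}-\gamma_{j'})\le1$. Each of these two terms is at most $1$, so their positive parts also sum to at most $1$. □

**Proposition 10.** *If $a_1-\lambda\ge\bar a$, then $\alpha x\le(3c+1)/2$ for every $x\in P$ with $\gamma x\le c-1$.*

*Proof.* Here $t_1=1$, $m_l=(a_1-a_l)/L$, and $M:=m(C)=(c-1)(1-\tau)$. Let $\mu=1-\bar a/L\ge0$ and $\beta=\alpha-\mu\gamma-a/L$. By (6),

$$\alpha x\le\mu(c-1)+b/L+\beta x=c+\beta x.$$

The point $x$ is a convex combination of incidence vectors of admissible sets. It is therefore enough to show that $\beta(X)\le(c+1)/2$ for every admissible $X$. Fix a placement of $X$. We first bound each $\beta_j$ and then add the bounds.

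*Items other than substitutes.* For $l\in C$, we have $\beta_l=\tau-t_l\le\tau m_l$. Let $j\in X\setminus C$ have class $i$, and put $k=f_j$. If $k=0$, then $\beta_j\le0$. If $k\ge1$, Propositions 1 and 6 give

$$\beta_j\le k-\mu(k-1)-\frac{A_{i,k}-\lambda}{L}=1+\frac{(k-1)\bar a-(A_{i,k}-\lambda)}{L}.$$

When $A_{i,k}=A_k$, this is at most $0$ by (6). Otherwise $i$ is tight and $j$ is placed at some $l\in C_i$. Also $k\ge2$, as $j$ is not a substitute. Then (6) gives $A_{i,k}-\lambda\ge a_l+L+(k-2)\bar a$, so $\beta_j\le\tau-t_l$. Thus an unplaced item has $\beta_j\le0$, and an item placed at $l$ has $\beta_j\le\tau m_l$.

*Substitutes.* Let $j$ be a substitute placed at $l$. Since $a_j>a_l-\lambda$, we always have $\beta_j\le1-t_l=m_l$. Suppose now that $w_l=a_l$. Then

$$a_j\ge a_l-\lambda+\lambda\gamma_j.$$

This is clear when $\gamma_j=0$. When $\gamma_j>0$, it follows from (5) with $k=1$, $W_{i(j),1}\ge a_l$ and $\lambda'\le\lambda$. Using (7), we obtain

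$$\beta_j\le\tau\alpha_j+(1-\tau)(\alpha_j-\gamma_j)-t_l\le\big(\tau+(1-\tau)\ell_j\big)m_l.$$

*Summation.* Let $y_l=\ell_j$ if a substitute $j$ is placed at $l$, and $y_l=0$ otherwise. If there is a dominant class, reset $y_p=1$. The bounds above give

$$\beta(X)\le\tau M+(1-\tau)\sum_{l\in C}m_ly_l.\tag{8}$$

We claim that $\sum_l m_ly_l\le M/2+1$.

Assume first that no class is dominant. The claim is clear if all $y_l\le1/2$. Otherwise, let the largest loss $\ell>1/2$ in $X$ occur in class $i$. By Proposition 9, $y_l\le1-\ell$ outside $C_i$. If $K_i=1$, only one $y_l$ exceeds $1/2$, and the claim follows. If $K_i\ge2$, then $m(C_i)\le M/2$ because $i$ is not dominant. The sum is then at most $\ell\,m(C_i)+(1-\ell)(M-m(C_i))\le M/2$.

Assume next that $d$ is dominant, so that $m(C_d)>M/2$. Let $\ell$ be the largest loss of a substitute in $X\cap N_d$, or $0$ if there is none. If $\ell>1/2$, Proposition 9 shows that at most two $y_l$ exceed $1/2$, and the claim follows. If $\ell\le1/2$, then $y_l\le\ell$ on $C_d\setminus\{p\}$ and $y_l\le1-\ell$ outside $C_d$. The sum is then at most $1+\ell\,m(C_d)+(1-\ell)(M-m(C_d))\le1+M/2$.

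Substituting the claim in (8) gives

$$\beta(X)\le\frac{(c-1)(1-\tau^2)}2+1-\tau\le\frac{c+1}2.\qquad\square$$

#### 4.2.2 Case *ii*: $a_1-\lambda<\bar a$

In this case, the linear relaxation alone gives the bound. We have $L=\bar a$ and $\lambda/L=1-\tau$. Fix a lifting $\alpha$, and now let $\beta=\alpha-a/L$. We first bound $\beta$ on a whole set of items at once.

**Proposition 11.** *Let $\sigma$ be a placement of a feasible set $X$. Let $V\subseteq X$ and $T=\sigma(V)$. If $a(V)>a(T)-\lambda$, then $\beta(V)\le1-\tau+\tau\,m(T)$.*

*Proof.* Let $R_k=T\cup\{1,\dots,k\}$, and let $k$ be the largest index with $a(V)>a(R_k)-\lambda$. The index $0$ qualifies, while $c$ does not because $a(V)\le b$. By Proposition 2, $V\cup(C\setminus R_{k+1})$ is feasible. Hence $\alpha(V)\le|R_{k+1}|-1\le|R_k|$, and

$$\beta(V)\le|R_k|-\frac{a(R_k)-\lambda}{L}=1-\tau+\sum_{l\in R_k}(\tau-t_l).$$

The terms with $l\le k$ have nonpositive sum, since $A_k\ge k\bar a$. The other terms have $l\in T$, and each is at most $\tau m_l$ by (7). □

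**Proposition 12.** *If $a_1-\lambda<\bar a$, then $\alpha x\le3c/2+1$ for every $x\in P$.*

*Proof.* We may assume that $x$ is a vertex, so $x\le\mathbf 1_X+\mathbf 1_{\{j_0\}}$ with $X$ feasible. If $\alpha_{j_0}\le1$, then $\alpha x\le c$. Otherwise $j_0\notin C$ and $k=f_{j_0}\ge2$. By (6),

$$a_{j_0}>A_{i(j_0),k}-\lambda\ge A_{k-1}\ge\lambda+t_1L+(k-2)L.$$

Hence $\beta^+_{j_0}\le1+\tau-t_1$. Delete from $X$ all items with $\beta_j\le0$. Since $b/L=c-1+t_1$, we obtain

$$\alpha x\le b/L+\beta x\le c+\tau+\beta(X).\tag{9}$$

Fix a placement $\sigma$ of $X$. Let $U$ be the set of placed items with $s_j:=a_{\sigma(j)}-a_j>0$. These items lie outside $C$. For $j\in U$ we have $s_j<\lambda$. Otherwise, replacing $\sigma(j)$ by $j$ in $C$ would give a feasible set, although $\alpha_j\ge\beta_j>0$. Also $\alpha_j\le1$, since this set is feasible once another element of $C$ is deleted.

At most one $j\in U$ has both $\alpha_j>1/2$ and $s_j\ge\lambda/2$. Indeed, substituting two such items for their images would give a feasible set of value greater than $c-1$. Let $U'$ be $U$ without this item, if it exists.

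Let $j\in U'$ be placed at $l$. If $\alpha_j\le1/2$, then $\beta_j\le1/2-t_l$. If $s_j<\lambda/2$, then $\beta_j\le1-t_l-\lambda/(2L)=(1+\tau)/2-t_l$. In both cases, (7) gives $\beta_j\le\frac{1+\tau}2m_l$.

In $V=X\setminus U'$, at most one placed item is lighter than its image, and by less than $\lambda$. So Proposition 11 applies to $V$. The sets $\sigma(V)$ and $\sigma(U')$ are disjoint, and $m(C)\le c(1-\tau)$. Therefore

$$\beta(X)\le1-\tau+\frac{1+\tau}2\,m(C)\le1-\tau+\frac c2.$$

Together with (9), this proves the result. □

The same arguments show that the ratios $2$ and $3/2$ are caused by the cardinality constraints.

**Corollary 13.** *Let $r=0$. Every valid function whose coefficients satisfy $\gamma_j\ge\max\{0,f_j-1\}$ has $Z(g)\le5c/4+1$. This includes the function of [5].*

*Proof.* Place only the elements of $C$. In Case *i* there are no substitutes, and the remaining estimates use only the stated bound on $\gamma_j$. They give $\alpha x\le c+\tau M\le c+(c-1)/4$. In Case *ii* we have $U=\emptyset$, so (9) and Proposition 11 give $\alpha x\le c+1+c\tau(1-\tau)$. □

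## 5 A Lower Bound for All Lifting Functions

In this section, we show that Theorem 8 is best possible up to an additive constant. The instance contains light items of many different magnitudes. Each magnitude gives a fractional point, and no valid inequality cuts off more than a few of these points. Lower bounds based on such families of points are also used in [2].

**Theorem 14.** *Let $c\ge2$ and $\nu\ge1$ be integers, and let $\epsilon>0$. There is an instance with $r=1$ and a cover $C$ of size $c$ with the following property. For any $\nu$ valid inequalities, some $x\in P$ satisfies all of them and has $\alpha x\ge3c/2-1-\epsilon$ for some lifting $\alpha$ of $C$. There is also such an instance whose cardinality constraints are $c$ GUBs.*

*Proof.* Fix $\eta\in(0,1)$ and an integer $0\le h\le c-2$. Let

$$Q=\lceil\nu/\eta\rceil,\qquad z_k=2(c+1)^k,\qquad\Lambda=\lceil cz_Q/\eta\rceil,\qquad b=(c-1)(\Lambda+1)+1.$$

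Class $1$ has $K_1=c$. It consists of a set $C$ of $c$ items of weight $\Lambda+1$ and, for $k=0,\dots,Q$, a set $Y_k$ of $c$ items of weight $z_k$. Class $0$ consists of items $j_1,\dots,j_Q$, where $j_k$ has weight $b+1-(h+1)z_k$. Then $C$ is a cover with $\lambda=\Lambda$.

For $k\ge1$, let $\alpha^k$ equal $1$ on $C$, $1/2$ on $Y_k$, $c-1-h/2$ at $j_k$, and $0$ elsewhere. We check that $\alpha^k$ is a lifting.

- A feasible set containing $j_k$ has no element of $C$ and at most $h$ elements of $Y_k$.
- A feasible set with $c-1$ elements of $C$ has no element of $Y_k$.
- A feasible set without $j_k$ and with $u\le c-2$ elements of $C$ has value at most $u+(c-u)/2\le c-1$.

Let $x^k=(1-\eta)\mathbf 1_{Y_k\cup\{j_k\}}$. This point lies in $P$, since $cz_k\le\eta b$, and

$$\alpha^kx^k=(1-\eta)\Big(\frac{3c}2-1-\frac h2\Big).\tag{10}$$

Let $\pi x\le\pi_0$ be valid. We show that it cuts off fewer than $1/\eta$ of the points $x^k$. The inequality $\pi^+x\le\pi_0$ is also valid, so we may assume $\pi\ge0$. If $\pi_0=0$, then $\pi=0$, so we may also assume $\pi_0=1$.

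Let $v_k=\max_{k'\le k}\pi(Y_{k'})$. Each $Y_k$ is feasible, so $0\le v_0\le\dots\le v_Q\le1$. For $k'<k$, the set $Y_{k'}\cup\{j_k\}$ is feasible, because $cz_{k'}\le z_k-1$. Hence $\pi_{j_k}\le1-v_{k-1}$ and

$$\pi x^k\le(1-\eta)(1+v_k-v_{k-1}).$$

This exceeds $1$ only if $v_k-v_{k-1}>\eta$, which happens for fewer than $1/\eta$ indices.

Since $Q\ge\nu/\eta$, any $\nu$ valid inequalities are all satisfied by some $x^k$. Taking $h=0$ and $\eta$ small in (10) proves the first claim.

For the second claim, split class $1$ into $c$ GUBs, each containing one element of $C$ and one element of every $Y_k$. These imply the original cardinality constraint, so each $\alpha^k$ remains a lifting. The points $x^k$ and the feasible sets $Y_k$ and $Y_{k'}\cup\{j_k\}$ satisfy the GUBs. □

Combining Theorem 8 with Theorem 14 for $\nu=1$, we obtain the following result.

**Corollary 15.** *Let $Z^*(c)$ be the supremum of $\inf_g Z(g)$ over the data of all covers of size $c$, where $g$ ranges over the valid functions. For every $c\ge2$,*

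$$\frac{3c}2-1\le Z^*(c)\le\frac{3c}2+1.$$

*In particular, $Z^*(c)/(c-1)$ tends to $3/2$.* □

We show next that lifting the other covers does not remove the gap. A *rule* assigns a valid function to the data of every cover.

**Theorem 16.** *For every finite family of rules and every $c\ge4$, there are an instance with $r=1$, a lifting $\alpha$ of a cover of size $c$, and a point $x\in P$ with $\alpha x\ge3c/2-O(\sqrt c)$, such that $x$ satisfies the cuts of all these rules for all covers. Every minimal cover of this instance is admissible.*

*Proof.* Use the construction of Theorem 14, where $\nu$ is the number of rules, $h=\lfloor\sqrt c\rfloor$ and $\eta=1/(h+2)\ge1/c$. Choose $k$ such that $x^k$ satisfies the $\nu$ cuts for $C$. Delete all items outside $C\cup Y_k\cup\{j_k\}$. The data of $C$ do not change, so $x^k$ still satisfies the cuts for $C$. By (10), $\alpha^kx^k=3c/2-O(\sqrt c)$.

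Every other minimal cover $C'$ has one of the following forms, all of which are admissible:

1. $c-1$ elements of $C$ and one element of $Y_k$;
2. item $j_k$ and one element of $C$;
3. item $j_k$ and $h+1$ elements of $Y_k$.

Let $\pi$ be any lifting of $C'$, and let $j\in Y_k\setminus C'$. We obtain a feasible set from $C'$ by substituting $j$ for an element of $C$ in the first form, and for $j_k$ in the other two. Hence $\pi_j\le0$. The value $\pi x^k$ is therefore at most $(1-\eta)c$, $1$ and $(1-\eta)(h+2)$ in the three forms respectively. Each of these is at most $|C'|-1$. □

Finally, the exclusion of degenerate covers from Theorem 8 is necessary. In the construction of Theorem 14, take $h=0$ and $K_1=|Y_k|=c-1$, so that $C$ is degenerate. The vector equal to $1$ on $C\cup Y_k$, to $c-1$ at $j_k$, and to $0$ elsewhere is then a lifting. Its value at $x^k$ is $(1-\eta)(2c-2)$, and the counting argument is unchanged. For degenerate covers, no fixed number of valid inequalities improves on the bound $2c-2$ in the worst case.

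## 6 Conclusion

We have determined, up to an additive constant, how well one sequence independent cut can represent all liftings of an admissible minimal cover when the weights are nonnegative. The optimal asymptotic ratio is $3/2$. A closed-form function attains it, and a fixed number of cuts tailored to the instance cannot do better. The functions of [13] have ratio $2$, although they are non-dominated and maximal. The cause is that they keep the best one-dimensional coefficients, and this can force a zero coefficient on items that are only slightly lighter than the cover elements they displace.

The exact value of $Z^*(c)$ within the interval of Corollary 15 remains open. So does the corresponding question for weights of both signs, the setting of [13, Section 5]. Our results concern the worst case only, and the practical merit of $g^*$ would have to be established by experiment.
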